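# Must the propensity score be weighted? Minimax limits for population causal effects in retrospective surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted double score matching fits its propensity score with survey weights when selection depends on treatment. We ask whether any method can dispense with that step. We consider an analyst who sees each unit's realized weight, but not the weight functions, and who knows the unweighted sample propensity score exactly. We assume independent units, bounded outcomes and weights, strict overlap, and a known covariate density on $[0,1]^d$ that is bounded above and away from zero. If the weight functions and outcome regressions have Hölder smoothness $\alpha$ and $\beta$, the minimax error for the population average treatment effect, and for the effect on the treated, has order
$$n^{-1/2}+n^{-\rho},\qquad \rho=\frac{2(\alpha+\beta)(d+\alpha)}{d(d+2\alpha+2\beta)}.$$
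With unrestricted outcome regressions, uniform root-$n$ estimation is therefore possible exactly when $\alpha\ge(\sqrt5-1)d/4$. This remains true if the density is unknown but as smooth as the weights. The threshold lies below the value $d/2$ familiar from doubly robust estimation, because survey weights are observed without noise. Linear estimators whose coefficients have bounded moments of every order, as in matching with a fixed number of neighbors, require $\alpha\ge(\sqrt3-1)d/2$. Adding bounded, smoothly distributed noise of fixed size to the weights moves the threshold back to $d/2$.

## 1 Introduction

A causal analysis of survey data must correct for two kinds of selection: who was treated and who was sampled. Propensity scores address the first and survey weights the second. Whether the weights should also be used to fit the propensity score has long been debated. Zanutto [1] favored an unweighted fit, DuGoff et al. [2] entered the weight as a predictor, and Ridgeway et al. [3] argued for a weighted fit. In matching studies, Austin et al. [4] and Lenis et al. [5] found no consistent winner by simulation.

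Zeng et al. [6] recently organized these choices around the sampling design. Building on double score matching [7, 8], they proposed weighted double score matching (WDSM). Under regularity conditions, it is root-$n$ consistent when either the population propensity model or the prognostic model is correct. Their propensity fit is unweighted in prospective designs, where selection depends on covariates only. It is weighted in retrospective designs, where selection also depends on treatment and the sample and population scores differ.

This difference explains why their estimator needs a weighted fit. It leaves open whether a better estimator could be doubly robust with the sample score. The obstacle is that a retrospective design gives each person two possible weights, one for each arm, while a data file records only the realized one. The realized weight is also all that the WDSM algorithm uses. To work from the sample score, one needs the weights that the controls would have had if treated. These must be learned from the treated units, whose weights are exact values of an unknown function at other covariate points.

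The closest general theory concerns functionals of two regressions that are both observed with noise. Robins and Ritov [9] showed that uniform consistency can fail without smoothness. Robins et al. [10, 11] obtained the minimax rate $n^{-1/2}+n^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}$ for a sufficiently smooth covariate density, so that root-$n$ estimation requires $\alpha+\beta\ge d/2$. McGrath and Mukherjee [12] and McClean et al. [13] reached this rate with undersmoothed estimators, and Aronow and Lopatto [14] studied variance estimation under rough covariate densities. Separately, a function observed without noise at random points can be recovered with error $n^{-\alpha/d}$ [15, 16]. Neither line of work determines the rate in our problem, where one function is noisy and the other is exact. In particular, the lower bound of [11] hides small perturbations in observation noise, and the weights have none.

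We determine this rate under the conditions of Section 2. First, we prove matching upper and lower bounds, with an exponent that to our knowledge is new. They show that double robustness cannot be extended uniformly to the sample score unless the weights are smooth, and they give the exact smoothness required. Second, we obtain doubly robust Wald inference strictly above the threshold, for fixed working scores. Third, we find the best rate among linear estimators with stable coefficients, which limits what matching can achieve. Finally, we quantify the cost of adding noise to released weights.

Our estimator combines the second-order correction of [10] with the Monte Carlo device of subtracting an interpolant [17]. Our lower bound starts from the random-sign priors of [11, 18]. Its new ingredient is a random Hölder function that supplies a separate noise variable to every treated unit, in the spirit of local nondeterminism [19].

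Section 2 describes the model. Section 3 treats the effect on the treated, and Section 4 gives extensions. Section 5 compares the rates numerically, and Section 6 discusses their scope. Proofs are in Appendix A.

## 2 Notation and Assumptions

### 2.1 Setup and estimands

Let $X\in[0,1]^d$ be the covariates, $Z\in\{0,1\}$ the treatment, $Y=Y(Z)\in[0,1]$ the outcome, and $S$ the selection indicator. As in [6], the $n$ sampled units are independent draws from $P_s=P(\cdot\mid S=1)$, with expectation $E_s$. Let $f$ be the density of $X$ under $P_s$. The population and sample propensity scores are
$$e(x)=P(Z=1\mid X=x),\qquad e_s(x)=P_s(Z=1\mid X=x).$$
Put $f_1=fe_s$, $f_0=f(1-e_s)$ and $\mu_z(x)=E\{Y(z)\mid X=x\}$. The targets are the population average treatment effect $\tau_{\rm PATE}=E\{Y(1)-Y(0)\}$ and the effect on the treated, $\tau_{\rm PATT}=E\{Y(1)-Y(0)\mid Z=1\}$.

### 2.2 Survey designs and survey weights

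**Assumption 1 (Retrospective sampling with realized weights).** The potential outcomes are independent of $(Z,S)$ given $X$. With $w_z(x)=1/P(S=1\mid X=x,Z=z)$, the observations are $O_i=(X_i,Z_i,Y_i,W_i)$, where $W_i=w_{Z_i}(X_i)$. The functions $w_0,w_1$ are not otherwise known.

Under this assumption,
$$\tau_{\rm PATT}=\frac AD,\qquad A=E_s[ZW\{Y-\mu_0(X)\}],\qquad D=E_s(ZW),\tag{1}$$
and $\tau_{\rm PATE}=E_s[W\{\mu_1(X)-\mu_0(X)\}]/E_s(W)$.

For $\gamma>0$, the Hölder ball $\mathcal H(\gamma,L)$ contains the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $L$, with those of highest order Hölder continuous with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $L$. The class $\mathcal H(0,L)$ contains all Borel functions bounded by $L$. Fix $\alpha,\beta\ge0$, $0<c_0<1/2$ and $1<w_-<w_+<L$.

**Assumption 2 (Bounds and smoothness).** We have $c_0\le f\le1/c_0$ and $c_0\le e_s\le1-c_0$. For $z=0,1$, we have $w_-\le w_z\le w_+$, $w_z\in\mathcal H(\alpha,L)$ and $\mu_z\in\mathcal H(\beta,L)$.

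For a given pair $(f,e_s)$, let $\mathcal P$ be the resulting set of laws. Every such choice of functions comes from a population. To construct it, draw $(X,Z)$ with density proportional to $w_z(x)f_z(x)$, draw the potential outcomes given $X$ alone, and select with probability $1/w_Z(X)$. The case $\beta=0$ is the one relevant to double robustness, since it allows the prognostic model to be arbitrarily wrong.

### 2.3 What each propensity score provides

The population density of $(X,Z)$ is proportional to $w_zf_z$, so $e/(1-e)=w_1f_1/(w_0f_0)$. Hence, as in [6],
$$\omega:=w_0\,\frac{e}{1-e}=w_1\,\frac{e_s}{1-e_s}.\tag{2}$$
Because $\omega f_0=w_1f_1$, every bounded working prognostic score $\Psi$ satisfies
$$A=E_s\big[\{ZW-(1-Z)\omega(X)\}\{Y-\Psi(X)\}\big].\tag{3}$$

If $e$ is known, the first form in (2) can be evaluated for every control. The sample version of (3) then has error $O(n^{-1/2})$ without any smoothness. The same holds with $e_s$ in a prospective design, where $w_1=w_0$. With $e_s$ in a retrospective design, the factor $w_1(X_j)$ is missing for every control $j$.

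## 3 Minimax Estimation with the Unweighted Propensity Score

In this section $\tau=\tau_{\rm PATT}$. Write
$$\lambda=\alpha+\beta,\qquad \nu=n^{-\alpha/d},\qquad \rho=\frac{2\lambda(d+\alpha)}{d(d+2\lambda)},\qquad r_n=n^{-1/2}+n^{-\rho}.$$
Constants $c,C>0$, and those implicit in $\asymp$, depend only on the constants in the relevant assumptions. All bounds are for sufficiently large $n$.

### 3.1 Constructing the estimator

Split the sample into two halves. Each serves in turn as the training half for the other, which we call the evaluation half. We use a working sample score $\tilde e$ with values in $[c_0,1-c_0]$, a working density $\hat f$ with values in $[c_0,1/c_0]$, and a prognostic score $\Psi\in\mathcal H(\beta,L)$. These may be fixed or fitted on the training half, and $\Psi=0$ is allowed. Put $\tilde o=\tilde e/(1-\tilde e)$.

**Step 1 (Interpolation).** Choose $\hat w\in\mathcal H(\alpha,L)$ with $|\hat w(X_i)-W_i|\le\nu$ for all treated training units. For a measurable choice, take the first such member of a fixed sequence that is dense in $\mathcal H(\alpha,L)$ in the uniform norm. If $\alpha=0$, simply set $\hat w=0$.

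**Step 2 (Correction from close pairs).** Divide $[0,1]^d$ into $k$ congruent cubes. Values of $k$ are always rounded up to a $d$th power. Let $K$ be the kernel of the orthogonal projection $\Pi$, in $L^2(\hat f\tilde e\,dx)$, onto the functions that are polynomials of degree at most $\ell=\lceil\max(\alpha,\beta)\rceil$ on each cube. For $j$ in an evaluation half $I$ of size $m$, set
$$\tilde w_j=\hat w(X_j)+\frac1{m-1}\sum_{i\in I,\ i\ne j}Z_i\{W_i-\hat w(X_i)\}K(X_i,X_j).\tag{4}$$

**Step 3 (Aggregation).** Set $\hat\tau=\hat A/\hat D$, where
$$\hat A=\frac1n\sum_{i=1}^n\{Z_iW_i-(1-Z_i)\tilde o(X_i)\tilde w_i\}\{Y_i-\Psi(X_i)\},\qquad \hat D=\max\Big(c_0,\frac1n\sum_{i=1}^nZ_iW_i\Big).$$

In the difficult cases $k$ is much larger than $n$. Most controls then keep their interpolated weight. The few that share a cube with a treated unit receive that unit's interpolation error, magnified by a factor of order $k/n$.

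### 3.2 Error from the imputed weights

Let $\hat A^{\rm or}$ be the oracle version of $\hat A$, with $w_1(X_j)$ in place of $\tilde w_j$. Let $\eta_n^2$ bound $E(\|\hat f-f\|_2^2+\|\tilde e-e_s\|_2^2)$ for both halves.

**Proposition 1.** Under Assumptions 1 and 2,
$$E|\hat A-\hat A^{\rm or}|\le C\Big\{k^{-\lambda/d}+\nu\eta_n+\frac{\nu}{\sqrt n}+\frac{\nu\sqrt k}{n}\Big\}.\tag{5}$$
If $\Psi=\mu_0$, the first two terms can be omitted.

For two noisy regressions the last term would be $\sqrt k/n$. The extra factor $\nu$ permits finer cubes. Balancing the first and last terms gives
$$k=(n/\nu)^{2d/(d+2\lambda)}.\tag{6}$$

### 3.3 Minimax results

**Theorem 1 (Minimax rate).** Let Assumptions 1 and 2 hold.

**(i) Known sample score and density.** For every pair $(f,e_s)$,
$$\inf_{\tilde\tau}\ \sup_{\mathcal P}E|\tilde\tau-\tau|\asymp r_n,$$
where the infimum is over all estimators, which may use $f$ and $e_s$. The rate is attained by $\hat\tau$ with $\hat f=f$, $\tilde e=e_s$ and (6).

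**(ii) Estimated sample score and density.** The upper bound persists if $\tilde e$ and $\hat f$ have root mean squared $L^2$ errors that are uniformly $O(r_n)$ and $O(n^{\alpha/d}r_n)$, respectively.

The rate is $n^{-1/2}$ exactly when $2(\alpha+\beta)(d+2\alpha)\ge d^2$.

**Corollary 1 (Unrestricted outcome regressions).** Let Assumptions 1 and 2 hold with $\beta=0$, and let $e_s$ be known. Let $f$ be either known or an unknown member of $\mathcal H(\alpha,L)$. The minimax error has order
$$n^{-1/2}+n^{-2\alpha(d+\alpha)/\{d(d+2\alpha)\}}.$$
A uniformly root-$n$ consistent estimator exists if and only if $\alpha\ge(\sqrt5-1)d/4$. If $\alpha=0$, no estimator is uniformly consistent.

Below this threshold, no procedure can have uniform root-$n$ error whenever either the sample score or the prognostic score is correct. Section 2.3 shows that the population score meets no such obstacle.

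### 3.4 Asymptotic normality and variance estimation

**Theorem 2 (Doubly robust inference).** Let Assumptions 1 and 2 hold with $\alpha>0$ and $\rho>1/2$. Use (6) and fixed working scores $\tilde e,\Psi$. Suppose that either

(a) $\tilde e=e_s$ and $\eta_n=o(n^{\alpha/d-1/2})$, or

(b) $\Psi=\mu_0$.

Then $\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_i\phi(O_i)+o_p(1)$ converges in law to $N(0,V)$, where $V=E_s\phi^2$ and
$$\phi(O)=D^{-1}\big[ZW\{Y-\Psi(X)-\tau\}-(1-Z)\tilde o(X)w_1(X)\{Y-\Psi(X)\}\big].$$
The sample mean of $\phi^2$, with $(D,\tau,w_1)$ replaced by $(\hat D,\hat\tau,\hat w)$, is consistent for $V$.

Wald intervals are therefore valid when $V>0$, and the missing weights have no first-order cost relative to the oracle. If $\beta=0$, the condition on $\eta_n$ in (a) can be met whenever $f\in\mathcal H(\alpha,L)$.

### 3.5 A limit for matching and other stable linear estimators

The weights (4) are occasionally very large. To see whether this can be avoided, let $\mathcal L_p(B)$ be the class of estimators
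$$\tilde\tau=\Gamma_0+\frac1n\sum_{i=1}^n\Gamma_iY_i$$
whose coefficients depend only on $(X_i,Z_i,W_i)_{i\le n}$ and external randomization, and satisfy $E|\Gamma_0|\le B$ and $n^{-1}\sum_iE|\Gamma_i|^p\le B^p$ throughout $\mathcal P$.

**Theorem 3 (Cost of stable coefficients).** Let Assumptions 1 and 2 hold with $(f,e_s)$ known. Let $2\le p<\infty$ and $p'=p/(p-1)$. For every sufficiently large fixed $B$,
$$\inf_{\tilde\tau\in\mathcal L_p(B)}\ \sup_{\mathcal P}E|\tilde\tau-\tau|\asymp n^{-1/2}+n^{-\lambda(d+p'\alpha)/d^2}.$$
The lower bound holds for every fixed $B$.

Under the usual density conditions, the reuse counts in matching with a fixed number of neighbors have bounded moments of every order [20; 6, Appendix A.2.5]. Uncorrected WDSM on prespecified scores therefore belongs to some $\mathcal L_p(B)$ for every $p$. So does the analogous estimator that matches on all covariates.

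Taking $p$ large shows that, for $\beta=0$, no estimator with this property is uniformly root-$n$ consistent when $2\alpha(d+\alpha)<d^2$. In the range
$$\frac{\sqrt5-1}{4}\le\frac\alpha d<\frac{\sqrt3-1}{2},$$
root-$n$ estimation is possible, but not by any such estimator.

## 4 Extensions to the population average treatment effect and to perturbed weights

Let $A'=E_s[(1-Z)W\{Y-\mu_1(X)\}]$, which is $A$ with the arms exchanged. Then $\tau_{\rm PATE}=(A-A')/E_s(W)$. Applying Section 3.1 to each arm gives the same upper bounds, and Appendix A proves the lower bounds for both estimands together. Theorem 1, Corollary 1 and Theorem 3 thus hold for $\tau_{\rm PATE}$.

Next suppose that the released weights are perturbed, for example to limit disclosure:
$$W_i=w_{Z_i}(X_i)+\sigma\epsilon_i,\qquad 0\le\sigma\le1.$$
Here $\sigma$ is known and may depend on $n$. The $\epsilon_i$ are independent of each other and of all other variables. They have mean zero and a known density $q$ supported on $[-1,1]$, with
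$$\int\big\{\sqrt{q(x-t)}-\sqrt{q(x)}\big\}^2dx\le Jt^2\quad\text{for all }t.\tag{7}$$
For example, $q(x)=\cos^2(\pi x/2)$ on $[-1,1]$ satisfies (7) with $J=\int\{(\sqrt q)'\}^2=\pi^2/4$.

**Theorem 4 (Perturbed weights).** In the setting of Theorem 1(i), with weights perturbed as above, the minimax error for either estimand has order
$$n^{-1/2}+\Big(\frac{\sigma+n^{-\alpha/d}}{n}\Big)^{2\lambda/(d+2\lambda)},$$
uniformly over $\sigma\in[0,1]$.

Fixed $\sigma>0$ gives the exponent of [10, 11]. Noise of size $O(n^{-\alpha/d})$ leaves the rate of Theorem 1 unchanged.

## 5 Numerical Illustration

Table 1 evaluates the rates for $\beta=0$. Its entries come from the formulas above, without simulation.

**Table 1.** Root-$n$ thresholds for $\alpha/d$, and best error exponents for Lipschitz weights ($\alpha=1$). An exponent $t$ means error of order $n^{-t}$.

| Known score and class of estimators | Threshold | $d=2$ | $d=3$ | $d=4$ | $d=6$ |
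|---|---|---|---|---|---|
| Population score, all estimators | $0$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Sample score, all estimators | $0.309$ | $1/2$ | $1/2$ | $5/12$ | $7/24$ |
| Sample score, $\mathcal L_p$ as $p\to\infty$ | $0.366$ | $1/2$ | $4/9$ | $5/16$ | $7/36$ |
| Sample score, fixed $\sigma>0$, all estimators | $0.5$ | $1/2$ | $2/5$ | $1/3$ | $1/4$ |

Three covariates already separate the cases. With exact weights, $\rho=8/15$ and Theorem 2 gives Wald inference. Neither stable linear estimators nor analyses of noisy weights can be uniformly root-$n$ consistent.

## 6 Discussion

Our results support the recommendation of Zeng et al. [6] by an argument that applies to every estimator. When only realized weights are available, the population propensity score carries information that the sample score lacks. Smoothness of the weights can replace that information, and Theorem 1 says how much is needed. This comparison concerns the value of a correct score. It does not say which working model is more likely to be correct.

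The results also bear on data release. If the weight functions are available, as the formal assumptions of [6] allow, then (2) removes the difficulty. It suffices to publish, for each respondent, the weight that would have applied in the other arm.

Several limitations remain. The lower bounds concern worst-case error and do not exclude faster convergence at a particular law. The estimator uses $\alpha$, $\beta$ and $L$, and its finite-sample behavior has not been studied. Our condition on an unknown covariate density is sufficient, and we do not claim that it is necessary. As in the theory of [6], dependence from multistage sampling is not covered.

## Appendix A Technical details

Sections A.1–A.3 prove the upper bounds. They allow perturbed weights, with $\nu=\sigma+n^{-\alpha/d}$ used in Step 1, (5) and (6). Exact weights correspond to $\sigma=0$. Sections A.4–A.6 prove the lower bounds, and Section A.7 proves Theorem 3.

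### A.1 Interpolation error

Write $g=w_1-\hat w$, so that $g\in\mathcal H(\alpha,2L)$. The following bound is of the type proved in [15, 16].

**Lemma A1.** For every fixed $p\ge1$, $E\|g\|_p^p\le C\nu^p$.

*Proof.* For $\alpha=0$, $g$ is bounded and $\nu\ge1$. Let $\alpha>0$.

By equivalence of norms, a polynomial $P$ of degree at most $\ell$ has Lipschitz constant at most $C_1\sup|P|$ on the unit cube. Fix an integer $N_0\ge2C_1\sqrt d$. Call a cube *filled* if each of its $N_0^d$ congruent subcubes contains a treated training unit. On a filled cube $Q$, rescaling gives $\sup_Q|P|\le2\max_i|P(X_i)|$, the maximum being over the treated training units in $Q$.

At those units $|g|\le2\nu$. If $Q$ has side $h$, then $g$ is within $Ch^\alpha$ of a Taylor polynomial on $Q$. Therefore $\sup_Q|g|\le C(\nu+h^\alpha)$ when $Q$ is filled. Since $f_1\ge c_0^2$, the probability that $Q$ is not filled is at most $C\exp(-cnh^d)$.

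Fix $x$. For $0\le j\le j_n=\lfloor d^{-1}\log_2n\rfloor$, let $Q_j$ be a dyadic cube of side $2^{-j}$ containing $x$. Using the smallest filled cube in this list, or $|g|\le2L$ if there is none, we obtain
$$|g(x)|^p\le C\nu^p+C\sum_{j=0}^{j_n}2^{-j\alpha p}\,\mathbf 1\{Q_j\text{ is not filled}\}.$$
The sum has expectation at most $Cn^{-\alpha p/d}\sum_{i\ge0}2^{i\alpha p}\exp(-c2^{id})\le C\nu^p$. Integrate over $x$. ∎

### A.2 Proof of Proposition 1

Condition on a training half, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\hat f\tilde e\,dx)$. On a cube $Q$ of volume $1/k$, polynomials of degree at most $\ell$ satisfy $\sup_QP^2\le Ck\int_QP^2\hat f\tilde e$. Hence $K(x,x)\le Ck$, and Cauchy–Schwarz gives
$$|K(x,y)|\le Ck\,\mathbf 1\{x,y\text{ lie in the same cube}\}.\tag{8}$$
In particular, $\Pi$ is bounded in the uniform norm.

Put $r=\mu_0-\Psi$ and
$$a_i=Z_i\{W_i-\hat w(X_i)\},\qquad b_j=(1-Z_j)\tilde o(X_j)\{Y_j-\Psi(X_j)\}.$$
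The evaluation half contributes $(m/n)(U_2-U_1)$ to $\hat A^{\rm or}-\hat A$, where
$$U_1=\frac1m\sum_jb_jg(X_j),\qquad U_2=\frac1{m(m-1)}\sum_{i\ne j}a_iK(X_i,X_j)b_j.$$

*Conditional mean.* Let $t_1=f_1/(\hat f\tilde e)$ and $t_0=f_0/\{\hat f(1-\tilde e)\}$. These functions are bounded, and $\|t_z-1\|_2\le C(\|\hat f-f\|_2+\|\tilde e-e_s\|_2)$. We have $EU_1=\langle g,t_0r\rangle$ and $EU_2=\langle t_1g,\Pi(t_0r)\rangle$. Consequently,
$$E(U_1-U_2)=\langle g-\Pi g,\,r-\Pi r\rangle+\langle g-\Pi g,\,(t_0-1)r\rangle-\langle(t_1-1)g,\,\Pi(t_0r)\rangle.$$
Taylor approximation on each cube bounds the first term by $Ck^{-\alpha/d}k^{-\beta/d}$. Since $r$ and $\Pi(t_0r)$ are bounded, the other two are at most $C\|g\|_2(\|t_0-1\|_2+\|t_1-1\|_2)$ in absolute value. All three vanish if $r=0$.

*Conditional variance.* The $b_j$ are bounded, so $\operatorname{Var}U_1\le C\|g\|_2^2/n$. Let $M=a_1K(X_1,X_2)b_2$ and $v^2=\|g\|_2^2+\sigma^2$. By (8),
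$$|E(M\mid O_1)|\le C|a_1|,\qquad |E(M\mid O_2)|\le Ck\int_{Q(X_2)}|g|,\qquad EM^2\le Ckv^2,$$
where $Q(x)$ is the cube containing $x$. Both conditional expectations have second moment at most $Cv^2$. The Hoeffding decomposition gives $\operatorname{Var}U_2\le Cv^2(n^{-1}+kn^{-2})$.

Bound $E|U_2-U_1|$ by the absolute mean plus the standard deviation. Averaging over the training half, with Cauchy–Schwarz and Lemma A1, proves (5). ∎

### A.3 Upper bounds and proof of Theorem 2

Given a training half, the oracle summands in the evaluation half are bounded and independent. Their mean is
$$A+\int w_1r\,(f_1-\tilde of_0).$$
The integral vanishes if $r=0$, and its absolute value is always at most $C\|\tilde e-e_s\|_2$. Thus $E|\hat A^{\rm or}-A|\le C(n^{-1/2}+E\|\tilde e-e_s\|_2)$. Also $D>c_0$, $E|\hat D-D|\le Cn^{-1/2}$, and
$$\hat\tau-\tau=\{\hat A-A-\tau(\hat D-D)\}/\hat D.\tag{9}$$
With (6), the first and last terms of (5) have order $(\nu/n)^{2\lambda/(d+2\lambda)}$, which is $n^{-\rho}$ for $\sigma=0$. This proves the upper bounds in Theorems 1 and 4.

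For Corollary 1, estimate $f$ by the empirical projection onto piecewise polynomials on $k_0\asymp n^{d/(d+2\alpha)}$ cubes, truncated to $[c_0,1/c_0]$. Its mean squared $L^2$ error is at most $C(k_0^{-2\alpha/d}+k_0/n)$. Hence
$$\nu\eta_n\le Cn^{-\alpha/d-\alpha/(d+2\alpha)}=Cn^{-\rho}\qquad(\beta=0).$$
The lower bound in the corollary follows from Theorem 1(i), applied at $f\equiv1$ when $f$ is unknown. Finally, $\rho\ge1/2$ is equivalent to $4\alpha^2+2\alpha d\ge d^2$.

Under either condition of Theorem 2, Proposition 1 gives $\hat A-\hat A^{\rm or}=o_p(n^{-1/2})$. The oracle is an average of bounded independent, identically distributed variables with mean $A$. The truncation in $\hat D$ is inactive with probability tending to one. Equation (9) and the central limit theorem give the expansion and the limit. Variance consistency follows from boundedness, the law of large numbers, and $n^{-1}\sum_ig(X_i)^2\to_p0$, which holds by Lemma A1. ∎

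### A.4 A least favorable family

Write $H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$, identifying laws with their densities. Total variation is at most $H$, and $H^2$ is subadditive over products [21, Section 2.4]. For $\Delta(P,P')=\int(P-P')^2/(P+P')$, a pointwise comparison gives $H^2\le\Delta\le2H^2$. In particular, Bernoulli laws with means $1/2\pm t$ have $H^2\le8t^2$.

Let $\bar w=(w_-+w_+)/2$. First take $w_0=w_1=\bar w$ and Bernoulli outcomes with $\mu_0=1/2$ and $\mu_1=1/2\pm1/(8\sqrt n)$. The two laws of the data have $H^2\le1/8$, which gives the lower bound $cn^{-1/2}$ in every theorem. If $\lambda\ge d/2$, this is the whole claim. From now on assume $\lambda<d/2$, so that $\alpha<d/2$.

*The signal.* Fix a nonzero smooth function $0\le\varphi\le1$ supported inside $(0,1)^d$. Divide $[0,1]^d$ into $k\ge n$ congruent cubes $Q$, and let $\varphi_Q$ be $\varphi$ rescaled to $Q$. With independent uniform signs $\xi_Q$ and a small constant $\kappa>0$, put
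$$G=\sum_Q\xi_Q\varphi_Q,\qquad\delta_1=\kappa k^{-\alpha/d},\qquad\delta_0=\kappa k^{-\beta/d}.$$

*The mask.* Fix $\gamma\in(\alpha,d/2)$. Let $0\le\chi\le1$ be smooth, equal to one on $[0,1]^d$, and supported in $[-1,2]^d$. For $j\ge0$, put
$$h_j=2^{-j}n^{-1/d},\qquad u_j=\kappa n^{-\alpha/d}2^{-j\gamma}.$$
Let $\zeta_{jv}$ be independent variables with density $\cos^2(\pi x/2)$ on $[-1,1]$, independent of the signs, and define
$$N(x)=\sum_{j\ge0}u_j\sum_{v\in\mathbb Z^d}\zeta_{jv}\,\chi(x/h_j-v).$$

*The two priors.* For $\theta\in\{-1,1\}$, take Bernoulli outcomes and
$$w_0=\bar w,\qquad w_1=\bar w+\delta_1G+N,\qquad\mu_1=0,\qquad\mu_0=\tfrac12+\theta\delta_0G.\tag{10}$$
The law of $(X,Z)$ is the given one and does not depend on these random functions.

**Lemma A2.** For sufficiently small $\kappa$, every law in (10) belongs to $\mathcal P$. For either estimand, $\tau=-1/2-\theta\delta_0\Xi$, where $\Xi$ does not depend on $\theta$. There is $c_1>0$ such that $P(\Xi\ge c_1\delta_1)\to1$ and, for large $n$, $E\Xi\ge c_1\delta_1$. Both statements are uniform in $k\ge n$.

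*Proof.* At each level, a bounded number of the bumps overlap at any point. By scaling, level $j$ of $N$ lies in $\mathcal H(\alpha,Cu_jh_j^{-\alpha})$. Since $u_jh_j^{-\alpha}=\kappa2^{-j(\gamma-\alpha)}$ is summable, $N\in\mathcal H(\alpha,C\kappa)$. Likewise $\delta_1G\in\mathcal H(\alpha,C\kappa)$ and $\delta_0G\in\mathcal H(\beta,C\kappa)$. This proves membership.

Let $F=(\bar w+N)f_1$ for PATT and $F=(\bar w+N)f_1+\bar wf_0$ for PATE. The identification formulas give
$$\Xi=\frac{\delta_1\int G^2f_1+\int GF}{\int(\delta_1Gf_1+F)}.$$
The denominator lies in $[c_0,w_+]$, and $\int G^2f_1\ge c_0^2\int\varphi^2$. The function $F$ is bounded and independent of the signs, so $E(\int GF)^2\le C/k$. Because $\alpha<d/2$, we have $k^{-1/2}=o(\delta_1)$. Chebyshev's inequality and Cauchy–Schwarz give the two remaining claims. ∎

### A.5 A private noise variable for each treated unit

For a treated unit $i$, let $d_i$ be the sup-norm distance from $X_i$ to the nearest other treated unit, with $d_i=\infty$ if there is none. Almost surely $d_i>0$. Define
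$$j_i=\min\{j\ge0:2h_j<d_i\},\qquad v_i=\lfloor X_i/h_{j_i}\rfloor,$$
with the floor taken coordinatewise. The bump indexed by $(j_i,v_i)$ equals one at $X_i$. Its support lies within distance $2h_{j_i}$ of $X_i$, so it vanishes at every other treated unit. These indices are therefore distinct. We call $\zeta_{j_iv_i}$ the *private coefficient* of unit $i$.

Let $\mathcal G$ be generated by $(X_i,Z_i)_{i\le n}$ and all coefficients $\zeta_{jv}$ that are not private. The law of these variables does not depend on $\theta$. The private indices depend only on $(X_i,Z_i)_{i\le n}$. Given $\mathcal G$, the private coefficients and the signs therefore remain independent with their original laws.

Subtracting a $\mathcal G$-measurable quantity from the weight of a treated unit $i$ in cube $Q$ leaves
$$T_i=\delta_1\xi_Q\varphi_Q(X_i)+u_{j_i}\zeta_{j_iv_i}.\tag{11}$$
Thus, given $\mathcal G$, the exact weights are observations of the signal with independent errors. Let $\mathsf W_{Q,\pm}$ be the conditional law of the $T_i$ in $Q$ when $\xi_Q=\pm1$. By (7) and subadditivity,
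$$H^2(\mathsf W_{Q,+},\mathsf W_{Q,-})\le\pi^2\delta_1^2\sum_{i:\,Z_i=1,\ X_i\in Q}u_{j_i}^{-2}.\tag{12}$$

**Lemma A3.** For $1\le t\le2$ and distinct units $i,l$,
$$E\big[Z_i(1-Z_l)\mathbf 1\{Q(X_i)=Q(X_l)\}\,u_{j_i}^{-t}\big]\le Ck^{-1}\big(n^{\alpha/d}/\kappa\big)^t.$$

*Proof.* Condition on $X_i,X_l$ and on $Z_i=1$, $Z_l=0$. For $j\ge1$, the event $j_i\ge j$ requires one of the other $n-2$ units to lie within $4h_j$ of $X_i$. Its probability is at most $Cnh_j^d=C2^{-jd}$. The conditional expectation of $u_{j_i}^{-t}$ is therefore at most
$$C\big(n^{\alpha/d}/\kappa\big)^t\sum_{j\ge0}2^{-j(d-t\gamma)}.$$
The series converges because $2\gamma<d$. The two units share a cube with probability at most $C/k$. ∎

### A.6 Lower bounds in Theorems 1 and 4

Reveal $\mathcal G$ to the analyst, which can only reduce the Bayes risk. The remaining data are the $T_i$ and the control outcomes. Given $\mathcal G$ and $\theta$, they are independent across cubes.

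Fix a cube and omit its subscript. Let $\mathsf Y_\pm$ be the product of the Bernoulli laws with means $1/2\pm\delta_0\varphi_Q(X_l)$ over its controls. The data in the cube have law
$$P_\theta=\tfrac12(\mathsf W_+\otimes\mathsf Y_\theta+\mathsf W_-\otimes\mathsf Y_{-\theta}).$$
Both the difference and the sum factor:
$$P_+-P_-=\tfrac12(\mathsf W_+-\mathsf W_-)\otimes(\mathsf Y_+-\mathsf Y_-),\qquad P_++P_-=\tfrac12(\mathsf W_++\mathsf W_-)\otimes(\mathsf Y_++\mathsf Y_-).$$
Hence $\Delta(P_+,P_-)=\frac12\Delta(\mathsf W_+,\mathsf W_-)\Delta(\mathsf Y_+,\mathsf Y_-)$, and
$$H^2(P_+,P_-)\le2H^2(\mathsf W_+,\mathsf W_-)\,H^2(\mathsf Y_+,\mathsf Y_-).\tag{13}$$
The last factor is at most $8\delta_0^2$ times the number of controls in the cube.

Sum (13) over cubes and average over $\mathcal G$, whose law is common to both priors. By (12) and Lemma A3, the two laws of the augmented data satisfy
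$$H^2\le C\delta_0^2\delta_1^2\,\frac{n^2}{k}\,\frac{n^{2\alpha/d}}{\kappa^2}=C\kappa^2\,n^{2(d+\alpha)/d}\,k^{-(d+2\lambda)/d}.$$
Take $k=n^{2(d+\alpha)/(d+2\lambda)}$, which is at least $n$. Then $H^2\le C\kappa^2$, with $C$ free of $\kappa$. Choose $\kappa$ so that $H\le1/2$.

Let $\theta$ be uniform on $\{-1,1\}$. Every test of $\theta$ errs with probability at least $1/4$. Given an estimator $\tilde\tau$, decide $\theta=1$ when $\tilde\tau<-1/2$, and $\theta=-1$ otherwise. On the event $\Xi\ge c_1\delta_1$, a wrong decision implies $|\tilde\tau-\tau|\ge c_1\delta_0\delta_1$. By Lemma A2,
$$\sup_{\mathcal P}E|\tilde\tau-\tau|\ge\{\tfrac14-o(1)\}\,c_1\delta_0\delta_1\ge ck^{-\lambda/d}\ge c'n^{-\rho}.$$
This proves Theorem 1.

For Theorem 4, the bound $cn^{-\rho}$ still applies, because an analyst with exact weights could add the noise. If $\sigma>0$, repeat the argument with $N=0$, for which Lemma A2 remains valid. Equation (11) holds with $\sigma\epsilon_i$ as its last term, and the control weights are independent of all other variables. Using (7) in (13) gives
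$$H^2\le C\delta_0^2\delta_1^2\,n^2/(k\sigma^2).$$
The choice $k=(n/\sigma)^{2d/(d+2\lambda)}\ge n$ makes this at most $C\kappa^4$ and yields the lower bound $c(\sigma/n)^{2\lambda/(d+2\lambda)}$. The maximum of the three lower bounds has the order stated in Theorem 4. ∎

### A.7 Proof of Theorem 3

*Lower bound.* Use (10) with a uniform sign $\theta$ and $k=\Lambda n^{1+p'\alpha/d}$, where $\Lambda\ge1$ is a constant chosen below. Include any external randomization in $\mathcal G$. The coefficients $\Gamma_l$ are functions of $(\mathcal G,T)$, where $T=(T_i)$, and $\theta$ is independent of $(\mathcal G,T,\xi)$. Treated outcomes are zero. Therefore
$$E(\theta\tilde\tau)=\frac{\delta_0}n\sum_lE\big[(1-Z_l)\,\Gamma_l\,\varphi_{Q(X_l)}(X_l)\,\bar\xi_{Q(X_l)}\big],\qquad\bar\xi_Q=E(\xi_Q\mid\mathcal G,T).$$

By independence across cubes, $\bar\xi_Q$ is the ratio $(\mathsf W_{Q,+}-\mathsf W_{Q,-})/(\mathsf W_{Q,+}+\mathsf W_{Q,-})$ evaluated at the observed $T_i$ in $Q$. Thus
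$$E(\bar\xi_Q^2\mid\mathcal G)=\tfrac12\Delta(\mathsf W_{Q,+},\mathsf W_{Q,-})\le H^2(\mathsf W_{Q,+},\mathsf W_{Q,-}).$$
Since $p'\le2$, Jensen's inequality, (12) and subadditivity of $x\mapsto x^{p'/2}$ give
$$E\big(|\bar\xi_Q|^{p'}\mid\mathcal G\big)\le(\pi\delta_1)^{p'}\sum_{i:\,Z_i=1,\ X_i\in Q}u_{j_i}^{-p'}.$$
Hölder's inequality and Lemma A3 now yield
$$|E(\theta\tilde\tau)|\le CB\,\delta_0\delta_1\,(n/k)^{1/p'}n^{\alpha/d}/\kappa\le CB\kappa^{-1}\Lambda^{-1/p'}\delta_0\delta_1.$$
Choose $\Lambda$ to make this at most $c_1\delta_0\delta_1/2$. Lemma A2 gives $E(\theta\tau)\le-c_1\delta_0\delta_1$. Hence
$$\sup_{\mathcal P}E|\tilde\tau-\tau|\ge E\{\theta(\tilde\tau-\tau)\}\ge\tfrac12c_1\delta_0\delta_1\ge cn^{-\lambda(d+p'\alpha)/d^2}.$$

*Upper bound.* Here $\alpha,\beta\ge0$ are arbitrary. Use $\hat\tau$ with $\Psi=0$, $\hat f=f$, $\tilde e=e_s$ and $k=n^{1+p'\alpha/d}$. Since $p'\le2$, we have $\nu\sqrt k/n\le Cn^{-1/2}$. Proposition 1 and (9) give the stated rate. The estimator is linear in the outcomes and $\hat D\ge c_0$, so it remains to show that $E|\tilde w_j|^p\le C$.

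Condition on the training half and on $X_j$. Let $R_i$ be the summands of the correction in (4), including the factor $1/(m-1)$. Put $\bar g=(k\int_{Q(X_j)}|g|^p)^{1/p}$. The $R_i$ are independent, and (8) with Jensen's inequality gives
$$\sum_iE|R_i|^t\le C(k/n)^{t-1}\bar g^t,\qquad1\le t\le p.$$
For independent variables and $p\ge2$, Rosenthal's inequality [22] gives
$$E\Big|\sum_iR_i\Big|^p\le C_p\Big\{\Big(\sum_iE|R_i|\Big)^p+\Big(\sum_iER_i^2\Big)^{p/2}+\sum_iE|R_i|^p\Big\}.$$
As $k\ge n$, the right side is at most $C(k/n)^{p-1}\bar g^p$. Averaging over $X_j$ and the training half, and applying Lemma A1, bounds this by $C(k/n)^{p-1}n^{-p\alpha/d}\le C$. Since $|\hat w|\le L$, the estimator belongs to $\mathcal L_p(B)$ for all sufficiently large $B$. ∎
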